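# Dimension-free space-time models for extreme data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many space-time models for extremes involve the sites only through their distances and remain valid in every spatial dimension. This paper describes the structure of all such models and the extremal dependence they allow. Each one is a pointwise function of a random factor indexed by time, of conditionally Gaussian fields, and of the distance to an arbitrary origin. This is a non-Gaussian counterpart of Schoenberg's theorem. Asymptotic dependence between distinct sites can only come from the factor. The limiting class may therefore vary freely with the time lag, but never with the distance between distinct sites, and all attainable patterns are listed. At every threshold $u$ and time lag $k$, the sub-asymptotic coefficient $\chi_u(r,k)$ at distance $r$ obeys a concavity law: $r^2\log\{1/\chi_u(r,k)\}$ is concave in $r^4$. The law does not follow from positive definiteness, and it is sharp. At non-zero time lags, it gives the only restriction on a residual tail dependence function with values in $[1/2,1]$.

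## 1. Introduction

Dependence between environmental extremes often weakens as the events become more severe, and a model has to say whether any of it survives in the limit. The two answers, asymptotic dependence (AD) and asymptotic independence (AI), lead to very different extrapolations. Random scale mixtures leave this choice to the data (Huser and Wadsworth, 2019; Engelke et al., 2019).

Dell'Oro and Gaetan (2024) carried the idea over to space-time data through
$$X(s,t)=R(t)^{\delta}\,W(s,t)^{1-\delta},\tag{1}$$
where $R$ and $W$ are independent Gaussian or Student's $t$ processes transformed to Pareto margins. Together with a variant in which $R$ is indexed by $s$, this gives four combinations of classes in space, in time and in space-time. Li et al. (2026) pursue the same goal with a mixture of four terms. Dell'Oro and Gaetan also observe that the class might change with the lag, which does not happen in their models. Two questions arise. How special is a construction made of a time-indexed factor and Gaussian fields? And which dependence structures could any other construction reach?

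The models fitted by Dell'Oro and Gaetan are defined by a formula that is valid in every spatial dimension. We call such models dimension-free. Their covariances were classified by Schoenberg (1938, 1942); see Berg et al. (2018) for a space-time version on spheres. For extremes, Strokorb et al. (2015) describe the spatial tail correlation functions of several max-stable families, including some valid in all dimensions. Models with compactly supported kernels can be AD at short range and AI at long range (Krupskii and Huser, 2022; Hazra et al., 2025), but they are tied to a fixed dimension.

Classifying whole distributions, rather than covariances, is a problem about probabilistic symmetries (Aldous, 1985, Section 15). The closest earlier result is due to Kallenberg (1995), who represented rotatable *multilinear* functionals by multiple Wiener–Itô integrals. The purely spatial case of our first theorem can probably also be reached from his theorem and the representation theory of Olshanski (1990). We give a direct proof, which also respects the time shift.

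This paper answers both questions for dimension-free models. Section 2 shows that the architecture of (1) is the general one, that the factor alone decides the class of distinct sites, and that the sub-asymptotic dependence satisfies a concavity law. Section 3 shows that these restrictions are sharp. Section 4 states what remains open, and the proofs are in the appendices.

## 2. Dimension-free models for space-time extreme values

### 2.1. Extremal dependence classes

Let $X(s,t)$, $t\in\mathbb Z$, be a stationary and isotropic process. Whenever tail coefficients are discussed, its marginal distribution function $F$ is assumed continuous. For $m\ge2$ points $(s_i,t_i)$, put
$$\chi_u=\frac{\Pr\{F(X(s_i,t_i))>u,\ i=1,\dots,m\}}{1-u}.$$
The variables are AD if $\liminf_{u\to1}\chi_u>0$, and AI if $\chi_u\to0$.

For a pair at distance $r$ and time lag $k$ we write $\chi_u(r,k)$, which is even in $k$. Its limit, when it exists, is $\chi(r,k)$. The pair is *in space* if $r>0$ and $k=0$, *in time* if $r=0$ and $k\neq0$, and *in space-time* if $r>0$ and $k\ne0$. The residual tail dependence coefficient $\eta$ is defined by
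$$\lambda(r,k)=\frac1{\eta(r,k)}-1=\liminf_{u\to1}\frac{\log\chi_u(r,k)}{\log(1-u)}.\tag{2}$$
It agrees with the coefficient of Ledford and Tawn (1996) whenever the latter exists. The range $\lambda\in[0,1]$, that is $\eta\ge1/2$, corresponds to positive association or near-independence.

### 2.2. Definition and representation of the models

**Definition.** A process on $\mathbb R^d\times\mathbb Z$ is *dimension-free* if it is the restriction of a process on $\ell^2\times\mathbb Z$ that is continuous in probability and whose finite-dimensional distributions depend only on the distances $\|s_i-s_j\|$ and the differences $t_i-t_j$.

Equivalently, it belongs to a consistent family of stationary, isotropic, stochastically continuous models, one for each $d$. Examples are Gaussian, Student's $t$, extremal-$t$ and Brown–Resnick processes built on Matérn, Cauchy or powered exponential spatial correlations, with separable temporal dependence. Pointwise continuous functions of independent dimension-free processes, such as (1), are again dimension-free.

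The representation needs only invariance under rotations, so it also covers isotropic fields on the Hilbert sphere.

**Theorem 1.** *Let $X$ be a process on $\ell^2\times\mathbb Z$, continuous in probability, whose finite-dimensional distributions depend only on the products $\langle s_i,s_j\rangle$ and the differences $t_i-t_j$. Then $X$ is equal in law to a process satisfying*
$$X(rx,t)=f\{R(t),\,r,\,G(x,t)\}\quad\text{a.s.},\qquad r\ge0,\ \|x\|=1.\tag{3}$$
*Here $f$ is a Borel function, $R(t)$ takes values in $\mathbb R^{\mathbb N}$, $G=(G_1,G_2,\dots)$, and:*

*(a) $(R(t),G(x,t))$ is stationary in $t$ and rotation invariant in $x$;*

*(b) given $R=(R(t))_{t\in\mathbb Z}$, the field $G$ is centred Gaussian, jointly in $(j,x,t)$;*

*(c) for each fixed $t$, the fields $G_j(\cdot,t)$ are independent of each other and of $R$, with covariances $\langle x,y\rangle^{n_j}$ for some integers $n_j\ge1$;*

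*(d) for each $k$, $X(rx,k)$ is also a Borel function of $(R,r,G(x,0))$, the same function for all $x$.*

Conversely, (3) and (a) imply the assumed invariance. The proof is in Appendix A.

For a dimension-free process the origin is arbitrary, as in the usual construction of Brown–Resnick processes. It can be removed at the cost of a small distortion of distances. Choose unit vectors $\Psi(s)$ with $\langle\Psi(s),\Psi(s')\rangle=\exp\{-\|s-s'\|^2/(2L^2)\}$. Then $X(L\Psi(s),t)$ is a function only of $R(t)$ and of conditionally Gaussian fields with stationary spatial covariances. As $L\to\infty$, its finite-dimensional distributions converge to those of $X$.

### 2.3. Dependence properties

Fix $L>0$ and let
$$A_u(t)=\Pr\{F(X(Lx,t))>u\mid R\},$$
which does not depend on the unit vector $x$. This is the share of exceedances that the factor produces at time $t$. For times $t_1,\dots,t_m$, not necessarily distinct, put
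$$\pi_u(\varepsilon)=\frac{\Pr\{\min_iA_u(t_i)>\varepsilon\}}{1-u}.$$

**Theorem 2.** *Let $X$ be dimension-free and $s_i=Lx_i$, where $x_1,\dots,x_m$ are linearly independent unit vectors and $m\ge2$. Let $p$ be the smallest eigenvalue of their Gram matrix, $\rho=\max_{i\ne j}|\langle x_i,x_j\rangle|$ and $\kappa=(1-\rho)/(1+\rho)$. For all $u,\varepsilon\in(0,1)$,*
$$\varepsilon^{m/p}\,\pi_u(\varepsilon)\ \le\ \chi_u\ \le\ \pi_u(\varepsilon)+m\varepsilon^{\kappa}.\tag{4}$$
*Consequently, at affinely independent sites, whether the variables $X(s_i,t_i)$ are AD, and whether they are AI, depends only on the set $\{t_1,\dots,t_m\}$. In particular:*

*(a) at each time lag, the class is the same at all distances $r>0$;*

*(b) AD for some pair in space-time implies AD in space;*

*(c) pairwise AD in space implies joint AD, at a common time, for any affinely independent sites.*

The proof is in Appendix B. The mechanism at work in (1) when $\delta>1/2$ is thus the only one available. Distinct sites are AD exactly when, with probability of order $1-u$, the factor lifts a non-vanishing share of the sites above the threshold.

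The next result is quantitative. Let $\mathcal C$ be the set of functions
$$\psi(\tau)=\inf_{(a,b)\in K}\Big(\frac a\tau+b\tau\Big),\qquad\tau>0,\tag{5}$$
with $K\subset[0,\infty)^2$. A non-negative concave function on $(0,\infty)$ is the infimum of its tangents, whose slopes and intercepts are non-negative. Hence $\psi\in\mathcal C$ if and only if $\psi\equiv\infty$ or $\tau\psi(\tau)$ is a non-negative concave function of $\tau^2$.

Every member of $\mathcal C$ satisfies $\psi(\tau')\le\max(\tau/\tau',\tau'/\tau)\,\psi(\tau)$. It follows that $\mathcal C$, which contains the non-negative constants, is closed under sums, infima, positive multiples, rescaling of $\tau$ and pointwise limits.

**Theorem 3.** *Let $X$ be dimension-free. For every $u\in(0,1)$ and $k\in\mathbb Z$, the function $\tau\mapsto-\log\chi_u(\sqrt\tau,k)$ belongs to $\mathcal C$. That is, either $\chi_u(r,k)=0$ for all $r>0$, or*
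$$r^2\log\frac1{\chi_u(r,k)}\quad\text{is a concave function of }r^4.$$
*In particular, for $r,r'>0$ and $M=\max(r/r',r'/r)^2$,*
$$\chi_u(r,k)^{M}\le\chi_u(r',k)\le\chi_u(r,k)^{1/M}.\tag{6}$$

The proof is in Appendix C. These inequalities hold at finite thresholds, so they can be compared with empirical coefficients. They pass to $\chi(r,k)$ in the limit.

For $k=0$, Theorem 3 and Theorem 2(a) already follow from Schoenberg's theorem. For $k\ne0$, positive definiteness is not enough. To see this, put $g_\pm(r)=(e^{-r}\pm e^{-1})^2/(1+e^{-1})^2$, and consider the function equal to $g_+$ at lag $0$, to $g_-/2$ at lags $\pm1$, and to zero elsewhere. It is non-negative. It is also positive definite on $\ell^2\times\mathbb Z$, because each of $e^{-2r}$, $e^{-r}$ and $1$ is multiplied by a sequence with spectral density proportional to $1\pm\cos\omega$. Yet at lag $1$ it vanishes only at $r=1$, which (6) forbids.

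## 3. Attainable dependence structures

For a dimension-free process, let $K_{\mathrm T}$ be the set of lags $k\ge1$ at which pairs in time are AD. Let $K_{\mathrm S}$ be the set of lags $k\ge0$ at which pairs of distinct sites are AD.

**Theorem 4.**

*(a) Sets $K_{\mathrm T}\subset\{1,2,\dots\}$ and $K_{\mathrm S}\subset\{0,1,\dots\}$ arise from a dimension-free process if and only if $K_{\mathrm S}$ is empty or contains $0$.*

*(b) Let $\psi_k:[0,\infty)\to[0,1]$, $k\ge1$, be given. There is a dimension-free process with*
$$\lambda(r,k)=\psi_k(r^2)\qquad\text{for all }r\ge0,\ k\ge1,$$
*if and only if each $\psi_k$, restricted to $(0,\infty)$, belongs to $\mathcal C$. The process can be chosen AD in space.*

*(c) A function $\psi_0$ on $(0,\infty)$ satisfies $\lambda(r,0)=\psi_0(r^2)$ for some dimension-free process if and only if it is concave with values in $[0,1]$.*

*In each case the process can be chosen max-infinitely divisible, with $\chi(r,k)$ existing and with a true limit in (2).*

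The proof is in Appendix D. Part (b) describes the entire function $\eta(r,k)\geq1/2$ for processes that are AD in space, the regime that Dell'Oro and Gaetan (2024) found for Dutch rainfall. It also shows that no closed cone smaller than $\mathcal C$ could be used in Theorem 3. As an example, $\lambda(r,k)=\min\{1,(r/r_0)^\alpha\}$ is attainable at a lag $k\ge1$ exactly when $|\alpha|\le2$. At lag $0$ it is attainable exactly when $0\le\alpha\le2$.

Table 1 summarizes part (a) at a single time lag.

| Space | Time | Space-time | Attainable | In Dell'Oro and Gaetan (2024) |
|---|---|---|---|---|
| AI | AI | AI | yes | yes |
| AD | AI | AI | yes | yes |
| AI | AD | AI | yes | yes |
| AD | AD | AD | yes | yes |
| AD | AD | AI | yes | no |
| AD | AI | AD | yes | no |
| AI | either | AD | no | no |

*Table 1. Combinations of classes for dimension-free processes. The classes in time and in space-time can be chosen separately at each time lag.*

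## 4. Conclusions

Within dimension-free models, a time-indexed factor combined with Gaussian fields is a general form, and the factor is the only source of AD between sites. A richer link function or more latent fields can produce the two patterns missing from (1), and can make the class depend on the time lag in any way allowed by Theorem 4. They cannot produce AD at short distances and AI at long distances. That requires giving up stationarity, isotropy or validity in all dimensions.

Two cases are not fully characterized here. The first is negative association, $\eta<1/2$. The second is the compatibility between $\eta(\cdot,0)$ and $\eta(\cdot,k)$ when the process is AI in space. In both cases Theorem 3 gives necessary conditions. For the second, the construction in Appendix D gives sufficient ones.

## Appendix A. Proof of the representation (Theorem 1)

We condition on the field over an auxiliary infinite-dimensional subspace, as in proofs of the Aldous–Hoover theorem (Kallenberg, 2005). The remaining randomness is graded by degree. We then show that whatever is not a product of terms of lower degree is Gaussian. This last step has an algebraic analogue in Erman et al. (2019).

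Three classical results are used.

- **Schoenberg (1942).** A continuous positive definite kernel $\varphi(\langle x,y\rangle)$ on the unit sphere of $\ell^2$ has the form $\varphi(\rho)=\sum_nc_n\rho^n$, with $c_n\ge0$ summable.
- **Bonami (1970).** A polynomial $Q$ of degree at most $n$ on the uniform cube $\{-1,1\}^N$ satisfies $\|Q\|_p\le(p-1)^{n/2}\|Q\|_2$ for $p\ge2$.
- **Weyl (1939).** An orthogonally invariant multilinear form on Euclidean space is a linear combination of the forms $\prod_{\{\alpha,\beta\}\in\pi}\langle x_\alpha,x_\beta\rangle$, where $\pi$ runs over the perfect matchings of its arguments.

### Notation

Write $\ell^2=S_0\oplus S_1$, with both summands infinite-dimensional. The restriction of $X$ to $S_1$ is a copy of $X$, and it is this copy that we represent.

Realize $X$ on the canonical space of its values at a countable dense set of sites that includes a dense subset of $S_0$. The other values are limits in probability. Let $\theta$ be the time shift. Let $R(0)$ be the array of values at the chosen sites of $S_0$ and at all times, and put $R(t)=R(0)\circ\theta^t$.

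For a subspace $V\subset S_1$, let $\mathcal F_V$ be generated by $X(s,t)$, $s\in S_0\oplus V$, $t\in\mathbb Z$. All $\sigma$-fields are completed. Thus $\mathcal F_0=\sigma(R)=\sigma(R(t))$ for each $t$, and we write $\mathrm E_0=\mathrm E(\cdot\mid\mathcal F_0)$.

A linear isometry $U$ of $\ell^2$ into itself acts on random variables, $Y\mapsto Y^U$, by substituting $X(Us,t)$ for $X(s,t)$. This action preserves joint laws and commutes with $\theta$. If $Y\in L^2(\mathcal F_V)$ and $U_l\to U$ pointwise on $S_0\oplus V$, then $Y^{U_l}\to Y^U$ in $L^2$. Indeed, this holds for bounded continuous functions of finitely many values of $X$, and these are dense.

Let $V'\subset S_1$ be finite-dimensional. We say that isometries $U_l$ *absorb* $V'$ if $U_l$ maps $S_0\oplus V'$ onto $S_0$, fixes the first $l$ vectors of an orthonormal basis of $S_0$, and fixes $S_1\ominus V'$ pointwise. Such isometries exist, and
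$$Y^{U_l}\to Y\ \text{ in }L^2\qquad\text{for }Y\in L^2(\mathcal F_V),\ V\perp V'.\tag{A.1}$$

### Step 1: conditional independence

*If $V,V_1,V_2\subset S_1$ are finite-dimensional and mutually orthogonal, then $\mathcal F_{V\oplus V_1}$ and $\mathcal F_{V\oplus V_2}$ are conditionally independent given $\mathcal F_V$.*

*Proof.* Let $Y\in L^2(\mathcal F_{V\oplus V_1})$ and let $U_l$ absorb $V_2$. Since $U_l$ carries $\mathcal F_{V\oplus V_2}$ onto $\mathcal F_V$,
$$\|\mathrm E(Y\mid\mathcal F_{V\oplus V_2})\|_2=\|\mathrm E(Y^{U_l}\mid\mathcal F_V)\|_2\to\|\mathrm E(Y\mid\mathcal F_V)\|_2.$$
The two $\sigma$-fields are nested, so the two conditional expectations of $Y$ coincide. ∎

### Step 2: grading by degree

Fix a unit vector $e\in S_1$, write $\mathcal F_e$ for $\mathcal F_{\mathbb Re}$, and let $\mathcal H=L^2(\mathcal F_e)$. For an $\mathcal F_e$-measurable $Y$ and a unit vector $x\in S_1$, put $Y(x)=Y^U$, where $U$ is any isometry that fixes $S_0$ and maps $e$ to $x$.

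*There is an orthogonal decomposition $\mathcal H=\bigoplus_{n\ge0}\mathcal H_n$, with projections $\Pi_n$ and $\Pi_0=\mathrm E_0$, such that*
$$\mathrm E\{Y(x)Y'(y)\}=\sum_n\langle x,y\rangle^n\,\mathrm E(\Pi_nY\;\Pi_nY').\tag{A.2}$$
*Each $\Pi_n$ commutes with $\theta$ and with multiplication by bounded $\mathcal F_0$-measurable variables.*

*Proof.* The left side of (A.2) is a continuous function of $\rho=\langle x,y\rangle$ and is symmetric in $Y,Y'$. It therefore equals $\mathrm E(Y\,T_\rho Y')$ for a self-adjoint contraction $T_\rho$, and $\mathrm E\{Y(x)\mid\mathcal F_e\}=T_{\langle e,x\rangle}Y$. By Schoenberg's theorem and polarization, $T_\rho=\sum_n\rho^n\Pi_n$, with positive operators $\Pi_n$ summing to the identity.

Take $e,e',e''$ orthonormal, $x=\rho e+\sqrt{1-\rho^2}\,e'$ and $y=\rho'e+\sqrt{1-\rho'^2}\,e''$. Step 1 gives $T_{\rho\rho'}=T_\rho T_{\rho'}$. Comparing coefficients shows that the $\Pi_n$ are mutually orthogonal projections. Step 1 with $V=0$ gives $T_0=\mathrm E_0$. The commutation properties are inherited from $T_\rho$. ∎

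For $Y\in\mathcal H_n$ and $Y'\in\mathcal H_{n'}$, it follows that
$$\mathrm E_0\{Y(x)Y'(y)\}=\mathbf 1_{\{n=n'\}}\langle x,y\rangle^n\,\mathrm E_0(YY').\tag{A.3}$$
So $x^{\otimes n}\mapsto Y(x)$ extends to a linear map from symmetric tensors into $L^2$, which is $\|Y\|_2$ times an isometry. We write $Y[x_1,\dots,x_n]$ for the image of the symmetrization of $x_1\otimes\dots\otimes x_n$. By polarization, it is a finite linear combination of values $Y(y)$, with $y$ in the span of the $x_i$.

### Step 3: moments and products

*For $Y\in\mathcal H_n$ and $p\ge2$, we have $\mathrm E_0|Y|^p\le(p-1)^{np/2}(\mathrm E_0Y^2)^{p/2}$.*

*Proof.* Let $e_1,\dots,e_N\in S_1$ be orthonormal and $x_\epsilon=N^{-1/2}\sum_i\epsilon_ie_i$ for $\epsilon\in\{-1,1\}^N$. Write $\operatorname{av}$ for the average over $\epsilon$. By (A.2), every $Z\in\mathcal H$ satisfies
$$\mathrm E\{\operatorname{av}Z(x_\epsilon)-\mathrm E_0Z\}^2\le\|Z\|_2^2\ \operatorname{av}_{\epsilon,\epsilon'}|\langle x_\epsilon,x_{\epsilon'}\rangle|\le\|Z\|_2^2\,N^{-1/2}.$$
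By density, $\operatorname{av}Z(x_\epsilon)\to\mathrm E_0Z$ in $L^1$ for every integrable $\mathcal F_e$-measurable $Z$.

Almost surely, $\epsilon\mapsto Y(x_\epsilon)$ is a polynomial of degree at most $n$. Bonami's inequality gives, for each $M>0$,
$$\operatorname{av}\{|Y(x_\epsilon)|^p\wedge M\}\le(p-1)^{np/2}\{\operatorname{av}Y(x_\epsilon)^2\}^{p/2}.$$
Let $N\to\infty$ and then $M\to\infty$. ∎

Let $\mathcal H_n^*$ be the set of elements of $\mathcal H_n$ with all moments finite. It contains $Y\mathbf 1\{\mathrm E_0Y^2\le M\}$ for every $Y\in\mathcal H_n$, so it is dense in $\mathcal H_n$.

*If $Z_j\in\mathcal H^*_{m_j}$ and $n=\sum_jm_j$, then $Z=\prod_jZ_j$ belongs to $\mathcal H_0\oplus\dots\oplus\mathcal H_n$.*

*Proof.* Let $x_\omega=e\cos\omega+e'\sin\omega$. Then $Z(x_\omega)$ is a trigonometric polynomial in $\omega$ of degree at most $n$. Hence so is the even function $\mathrm E\{Z(e)Z(x_\omega)\}=\sum_l\|\Pi_lZ\|_2^2\cos^l\omega$. It is therefore a polynomial in $\cos\omega$ of degree at most $n$. ∎

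For $n\ge1$, let $\mathcal D_n$ be the closed span of the variables $\Pi_n(\prod_jZ_j)$, over products of at least two factors $Z_j\in\mathcal H^*_{m_j}$ with $m_j\ge1$ and $\sum_jm_j=n$. Put
$$\mathcal P_n=\mathcal H_n\ominus\mathcal D_n.$$
Both spaces are stable under $\theta^{\pm1}$ and under multiplication by bounded $\mathcal F_0$-measurable variables. By truncation, they are stable under any $\mathcal F_0$-measurable multiplier for which the product is square integrable.

### Step 4: the spaces $\mathcal P_n$ are Gaussian

*Given $\mathcal F_0$, the variables $Y(x)$, with $Y\in\mathcal P_n$, $n\ge1$ and $x$ a unit vector of $S_1$, are jointly centred Gaussian.*

*Proof.* Let $Y_j\in\mathcal P_{n_j}$, $j=1,\dots,q$. After localizing on events of $\mathcal F_0$, we may assume that all their moments are finite. The multilinear form
$$\mathrm E\prod_{j=1}^qY_j[x_{j,1},\dots,x_{j,n_j}]$$
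is invariant under orthogonal maps of $S_1$. By Weyl's theorem it equals $\sum_\pi c_\pi\prod_{\{\alpha,\beta\}\in\pi}\langle x_\alpha,x_\beta\rangle$. The coefficient $c_\pi$ is the value of the form when the pairs of $\pi$ receive distinct orthonormal vectors, each pair having its vector in both of its slots. There are three cases.

**Case 1: $\pi$ matches two slots of the same $Y_j$.** The vector of that pair appears nowhere else. Replace it in turn by each of $N$ new orthonormal vectors. This leaves $c_\pi$ and the other factors unchanged. The $N$ resulting versions of the $j$th factor are orthogonal and bounded in $L^2$, so their average tends to zero. Hence $c_\pi=0$.

**Case 2: Case 1 does not hold, and some factor, say $Y_1$, is matched with at least two others.** Put $n=n_1$, and let $e_1=e,e_2,\dots,e_n$ be the vectors in the slots of $Y_1$. Let $V'$ be the span of the vectors of the remaining pairs. For $j\ge2$, the arguments of $Y_j$ are a list $e_{I_j}=(e_i)_{i\in I_j}$ and a list $v_j$ of vectors in $V'$. The sets $I_j$ partition $\{1,\dots,n\}$, and at least two of the sizes $m_j=|I_j|$ are positive.

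Let $U_l$ absorb $V'$, and define
$$Z_j=Y_j[e,\dots,e,v_j]^{U_l},$$
with $m_j$ copies of $e$. This variable is $\mathcal F_e$-measurable and has all moments. Orthogonal maps of $S_1\ominus V'$ commute with $U_l$, so
$$Z_j(x)=Y_j[x,\dots,x,v_j]^{U_l}\qquad\text{for unit }x\in S_1\ominus V'.$$
For such $x$ and $y$, the expectation $\mathrm E\{Z_j(x)Z_j(y)\}$ is a constant multiple of $\langle x,y\rangle^{m_j}$. Thus $Z_j\in\mathcal H^*_{m_j}$ by (A.2), and polarization gives $Z_j[e_{I_j}]=Y_j[e_{I_j},v_j]^{U_l}$. Consequently,
$$c_\pi=\mathrm E\Big\{Y_1[e_1,\dots,e_n]^{U_l}\prod_{j\ge2}Z_j[e_{I_j}]\Big\}.$$
The $L^2$ norm of the product does not depend on $l$. By (A.1), it is therefore enough to prove that, for every $l$,
$$\mathrm E\Big\{Y_1[e_1,\dots,e_n]\prod_{j\ge2}Z_j[e_{I_j}]\Big\}=0.\tag{A.4}$$

Let $Z=\prod_{j\ge2}Z_j$. The factors with $m_j=0$ are $\mathcal F_0$-measurable and can be merged with another factor, so $\Pi_nZ\in\mathcal D_n$. Since $Y_1\in\mathcal P_n$, (A.2) gives $\mathrm E\{Y_1(y)Z(x)\}=0$ for all unit $x,y$. By polarization in $y$ and homogeneity in $x$,
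$$\mathrm E\Big\{Y_1[e_1,\dots,e_n]\prod_{j\ge2}Z_j[x,\dots,x]\Big\}=0\qquad\text{for }x=a_1e_1+\dots+a_ne_n.$$
The coefficient of $a_1\cdots a_n$ in this polynomial is a sum of terms like (A.4), with the $e_i$ permuted among the $Z_j$. These terms are all equal, because permuting the $e_i$ is an isometry and $Y_1[\cdot]$ is symmetric. This proves (A.4), so $c_\pi=0$.

**Case 3: each factor is matched with exactly one other.** Then $\pi$ induces a pairing of $\{1,\dots,q\}$ in which paired factors have equal degrees. Different pairs use orthogonal subspaces, so they are conditionally independent given $\mathcal F_0$ by Step 1. The symmetrization of $e_1\otimes\dots\otimes e_n$ has squared norm $1/n!$. By (A.3),
$$c_\pi=\mathrm E\prod_{\{i,j\}}\frac{\mathrm E_0(Y_iY_j)}{n_i!}.$$
Each such pairing is induced by $\prod_{\{i,j\}}n_i!$ matchings.

Now put the same unit vector $x_j$ in all the slots of $Y_j$. The three cases and (A.3) give
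$$\mathrm E\prod_jY_j(x_j)=\mathrm E\sum_{\text{pairings}}\ \prod_{\{i,j\}}\mathrm E_0\{Y_i(x_i)Y_j(x_j)\}.$$
Replacing $Y_1$ by $\mathbf 1_BY_1$, with $B\in\mathcal F_0$, shows that this identity also holds conditionally on $\mathcal F_0$. It is Wick's formula. The $Y_j(x_j)$ may be repeated, and Gaussian laws are determined by their moments, so the claim follows. ∎

### Step 5: conclusion

Apply the Gram–Schmidt procedure, with the conditional inner product $\mathrm E_0(YY')$, to a dense sequence in each $\mathcal P_n$. A residual whose conditional variance vanishes is left equal to zero. Enumerating the results over all $n$ gives $Y_j\in\mathcal P_{n_j}$ and $B_j\in\mathcal F_0$ with
$$\mathrm E_0(Y_iY_j)=\mathbf 1_{\{i=j\}}\mathbf 1_{B_j}.$$
Every element of every $\mathcal P_n$ is measurable with respect to $\mathcal G=\sigma(R,Y_1,Y_2,\dots)$.

We claim that $\mathcal G=\mathcal F_e$. The elements of $\mathcal H_0$ are $\mathcal G$-measurable. Suppose that those of $\mathcal H_0,\dots,\mathcal H_{n-1}$ are too. For a product $Z$ as in the definition of $\mathcal D_n$, Step 3 gives $\Pi_nZ=Z-\sum_{l<n}\Pi_lZ$, which is $\mathcal G$-measurable. Hence so is every element of $\mathcal H_n=\mathcal D_n\oplus\mathcal P_n$. The claim follows by induction.

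It follows that $X(re,k)=f_k\{R(0),r,(Y_j)_j\}$ almost surely, for Borel functions $f_k$. They can be chosen jointly Borel in $r$, by continuity in probability. Applying isometries and time shifts,
$$X(rx,t+k)=f_k\{R(t),r,(Y_j(x)\circ\theta^t)_j\}.\tag{A.5}$$

Finally, enlarge the probability space by centred Gaussian fields $W_j(\cdot,t)$ with covariances $\langle x,y\rangle^{n_j}$, independent over $(j,t)$ and independent of $X$. Put
$$G_j(x,t)=Y_j(x)\circ\theta^t+(1-\mathbf 1_{B_j}\circ\theta^t)\,W_j(x,t).$$
Then $Y_j(x)\circ\theta^t=(\mathbf 1_{B_j}\circ\theta^t)\,G_j(x,t)$, and $\mathbf 1_{B_j}\circ\theta^t$ is a fixed Borel function of $R(t)$. So (A.5) gives (3) and (d). Property (a) holds by construction.

Since $Y_j\circ\theta^t\in\mathcal P_{n_j}$ for all $t$, Step 4 gives (b). At a fixed time, (A.3) shows that the conditional covariance of $G_i(x,t)$ and $G_j(y,t)$ is $\mathbf 1_{\{i=j\}}\langle x,y\rangle^{n_j}$. It does not depend on $R$, which gives (c). ∎

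## Appendix B. Proof on dependence classes (Theorem 2)

We use Theorem 1 of Chen et al. (2015). Let $Z_1,\dots,Z_m$ be jointly Gaussian vectors, each standard, with joint covariance matrix $\Sigma$. Let $h_i\ge0$ be measurable and $p>0$. Then
$$\mathrm E\prod_ih_i(Z_i)\le\prod_i\{\mathrm Eh_i(Z_i)^p\}^{1/p}\quad\text{if }\Sigma\le pI,$$
and the reverse inequality holds if $\Sigma\ge pI$. For bounded $h_i$, both extend to countably many coordinates by martingale convergence.

Condition on $R$. By Theorem 1(c) and (d), the $i$th exceedance event has the form $\{G(x_i,0)\in C_i\}$, where $C_i$ has Gaussian measure $A_i=A_u(t_i)$. Let $\Gamma$ be the Gram matrix of the $x_i$. The vectors $(G_j(x_i,0))_i$ are independent over $j$, with the entrywise powers $\Gamma^{\circ n_j}$ as covariance matrices.

**Lower bound.** By Schur's product theorem,
$$\Gamma^{\circ n}-pI=(\Gamma-pI)\circ\Gamma^{\circ(n-1)}\ge0.$$
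The conditional probability that all $m$ events occur is therefore at least $\prod_iA_i^{1/p}$. Taking expectations on $\{\min_iA_i>\varepsilon\}$ gives the left side of (4).

**Upper bound.** For any two of the sites, the covariance is at most $(1+\rho)I$. Suppose that $A_i=\min_lA_l\le\varepsilon$, and take $j\ne i$. The conditional probability that all events occur is then at most
$$(A_iA_j)^{1/(1+\rho)}\le A_i^{\kappa}A_j\le\varepsilon^\kappa\sum_lA_l.$$
On the event $\{\min_lA_l>\varepsilon\}$, bound it by one. Since $\mathrm EA_l=1-u$, this gives the right side of (4).

**Consequences.** By (4), the variables are AD if and only if $\liminf_{u\to1}\pi_u(\varepsilon)>0$ for some $\varepsilon$. They are AI if and only if $\pi_u(\varepsilon)\to0$ for every $\varepsilon$.

Affinely independent sites lie on a sphere in their affine hull. Move the centre of this sphere orthogonally out of the hull, and take it as the origin. For every large $L$, this puts the sites in the form $Lx_i$ with linearly independent $x_i$. Any two such configurations can therefore be compared using the same $L$, and $\pi_u$ depends only on the set of times. This proves the general claim, together with (a) and (c). Part (b) follows from $\min\{A_u(0),A_u(k)\}\le A_u(0)$. ∎

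## Appendix C. Proof on sub-asymptotic dependence (Theorem 3)

Let $\mu$ be the joint law of $(R,G(x,0))$, and denote the Gaussian coordinates by $z_j$. Let $P_\tau$ be the Ornstein–Uhlenbeck semigroup acting on $z$, with $R$ fixed and with generator
$$\mathcal L=\sum_jn_j(\partial_j^2-z_j\partial_j).$$
With $\nabla=(\sqrt{n_j}\,\partial_j)_j$, integration by parts reads $\int\varphi\,\mathcal L\varphi'=-\int\nabla\varphi\cdot\nabla\varphi'$. All integrals and norms refer to $\mu$.

### Step 1: an inequality for the semigroup

*If $g_0,g_1$ are bounded, non-negative and non-zero in $L^2(\mu)$, then*
$$\psi(\tau)=-\log\frac{\int g_0\,P_\tau g_1}{\|g_0\|_2\|g_1\|_2}\quad\text{belongs to }\mathcal C.$$

The argument adapts the dynamic form of the Schrödinger problem (Gentil et al., 2017; Conforti and Tamanini, 2021). We give the full calculation.

*Proof.* Replace $g_i$ by $\varepsilon+P_\varepsilon\mathrm E(g_i\mid R,z_1,\dots,z_N)$, which tends to $g_i$ in $L^2$ as $N\to\infty$ and $\varepsilon\to0$. Since $\mathcal C$ is closed under pointwise limits, we may assume that the $g_i$ depend on finitely many $z_j$, are bounded away from zero, and have bounded derivatives of all orders in $z$. This justifies the differentiations below.

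Fix $\tau_0>0$. For $\sigma\in[0,1]$, define
$$\alpha=P_{\sigma\tau_0}g_0,\qquad\beta=P_{(1-\sigma)\tau_0}g_1,\qquad q_\sigma=\frac{\alpha\beta}{\int g_0P_{\tau_0}g_1},$$
and put $v=\nabla\log(\beta/\alpha)$ and $w=\nabla\log q_\sigma$. Each $q_\sigma$ is a probability density. Since $\partial_\sigma(\alpha\beta)=\tau_0(\beta\mathcal L\alpha-\alpha\mathcal L\beta)$, integration by parts gives
$$\int\varphi\,\partial_\sigma q_\sigma=\tau_0\int q_\sigma\,\nabla\varphi\cdot v.\tag{C.1}$$

For any $\tau>0$, let $h=P_{(1-\sigma)\tau}g_1$ and $y=\nabla\log(h/\sqrt{q_\sigma})$. Then $\int q_\sigma\,\partial_\sigma\log q_\sigma=0$, and
$$\int q_\sigma\,\partial_\sigma\log h=\tau\int\nabla\frac{q_\sigma}h\cdot\nabla h=\tau\int q_\sigma\Big(\frac{|w|^2}4-|y|^2\Big).$$
Together with (C.1), this yields
$$\frac d{d\sigma}\int q_\sigma\log\frac h{\sqrt{q_\sigma}}=\int q_\sigma\Big(\tau_0\,y\cdot v-\tau|y|^2+\frac{\tau|w|^2}4\Big)\le\int q_\sigma\Big(\frac{\tau_0^2|v|^2}{4\tau}+\frac{\tau|w|^2}4\Big).$$
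Equality holds at $\tau=\tau_0$, because then $h=\beta$ and $y=v/2$. Integrating over $\sigma$,
$$\int q_1\log\frac{g_1}{\sqrt{q_1}}-\int q_0\log\frac{P_\tau g_1}{\sqrt{q_0}}\le\frac a\tau+b\tau,\tag{C.2}$$
where $a,b\ge0$ depend on $\tau_0$ but not on $\tau$.

By Jensen's inequality,
$$\log\int g_0P_\tau g_1\ge\int q_0\log\frac{g_0}{\sqrt{q_0}}+\int q_0\log\frac{P_\tau g_1}{\sqrt{q_0}},\tag{C.3}$$
again with equality at $\tau=\tau_0$. Combining (C.2) and (C.3) gives $\psi(\tau)\le a/\tau+b\tau+c$, with equality at $\tau_0$, where
$$c=\sum_{i=0}^1\Big(\log\|g_i\|_2-\frac12\int q_i\log\frac{g_i^2}{q_i}\Big).$$
Jensen's inequality also shows that $c\ge0$. As $\tau_0$ is arbitrary, $\psi$ is an infimum of members of $\mathcal C$. ∎

### Step 2: from spheres to flat space

Fix $L>0$. By Theorem 1(d), the indicators of $\{F(X(Lx,0))>u\}$ and $\{F(X(Lx,k))>u\}$ are functions $g_0$ and $g_1$ of $(R,G(x,0))$. They satisfy $\|g_0\|_2^2=\|g_1\|_2^2=1-u$.

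Take $\langle x,y\rangle=\exp\{-\tau/(2L^2)\}$. By Theorem 1(c), $G(x,0)$ and $G(y,0)$ have the law of two states of the stationary Ornstein–Uhlenbeck process, separated by time $\tau/(2L^2)$. The sites $Lx$ and $Ly$ are at distance $r_L(\tau)$, where
$$r_L(\tau)^2=2L^2\big[1-\exp\{-\tau/(2L^2)\}\big].$$
Step 1 shows that $\tau\mapsto-\log\chi_u(r_L(\tau),k)$ belongs to $\mathcal C$.

As $L\to\infty$, we have $r_L(\tau)\to\sqrt\tau$. The function $\chi_u(\cdot,k)$ is continuous, because $X$ is continuous in probability and $F$ is continuous. Since $\mathcal C$ is closed under pointwise limits, the theorem follows. ∎

## Appendix D. Proof on attainable structures (Theorem 4)

### Necessity

Part (a) is Theorem 2(b). Part (b) follows from Theorem 3 and (2), because $\mathcal C$ is closed under positive multiples, infima and limits.

For (c), we use Schoenberg (1938): a continuous function of distance that is positive definite on $\ell^2$ is a non-negative mixture of the functions $e^{-ar^2}$, $a\ge0$. Applied to $\chi_u(\cdot,0)$, together with Hölder's inequality, this shows that $-\log\chi_u(\sqrt\tau,0)$ is concave in $\tau$. Applied to the covariance of the exceedance indicators, it gives $\chi_u(r,0)\ge1-u$. Hence $\lambda(\sqrt\tau,0)$ is concave with values in $[0,1]$.

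### Sufficiency

We intersect the storms of Smith (1990) with random slabs. Their shapes depend on the level of the storm, as in the max-infinitely divisible models of Huser et al. (2021).

**Construction.** Take countably many storm types, with positive summable weights $\omega_j$. The storms of type $j$ form a Poisson process, independently across types. A storm has a level $z\in\mathbb R$, a birth time $t_0\in\mathbb Z$ and marks $(y,\xi,v,\zeta)$. For each $t_0$, the intensity is
$$\omega_je^{-z}\,dz\ \times\ e^{-y}\,dy\,\gamma(d\xi)\ \times\ w^{-1}\,dv\,\gamma(d\zeta).$$
Here $y,v\in\mathbb R$, and $\gamma$ is the law of a sequence of independent standard normal variables. For $s$ in any $\mathbb R^d$, define the set $B(D)$ by the two conditions
$$y+\sigma\langle\xi,s\rangle-\tfrac12\sigma^2\|s\|^2>0,\qquad D\le v+\langle\zeta,s\rangle\le D+w.$$
The parameters $\sigma$ and $w$ depend on the type and on $z_+=\max(z,0)$. There are two kinds of types.

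- A *moving* type $(k,a,b,c)$, with $k,a,b,c\ge0$ and $k$ an integer, has $\sigma^2=8bz_+$ and $w=e^{-cz_+}$. It covers $B(0)$ at time $t_0$. If $k\ge1$, it also covers $B(w+\sqrt{2az_+})$ at time $t_0+k$.
- A *persistent* type $(k,\vartheta)$, with $k\ge1$ and $\vartheta\ge0$, has $\sigma=0$ and $w=e^{-z_+}$. It covers $B(0)$ at both times $t_0$ and $t_0+k$, and its intensity is multiplied by $e^{-\vartheta z_+}$.

We always include the moving type $(0,0,0,1)$. Let $X(s,t)$ be the highest level of a storm covering $(s,t)$.

**Invariance.** The construction is consistent across dimensions, rotation invariant and stationary in time. A translation by $h$ changes the marks to
$$\big(y+\sigma\langle\xi,h\rangle-\tfrac12\sigma^2\|h\|^2,\ \ \xi-\sigma h,\ \ v+\langle\zeta,h\rangle,\ \ \zeta\big).$$
On $\mathbb R^d$, this map has unit Jacobian and preserves $y+\|\xi\|^2/2$ and $\zeta$. It therefore preserves the intensity.

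**Joint tails.** The marks for which $B(D)$ contains a given site have mass one. Let $\Lambda(z)$ be the mean number of storms above level $z$ that cover a given point, and let $\Lambda_{12}(z)$ be the mean number that cover two given points. Then $\Lambda(z)\asymp e^{-z}$, and $F=e^{-\Lambda}$ is continuous. Moreover,
$$\Pr(X_1>z,X_2>z)=(1-e^{-\Lambda})^2+e^{-2\Lambda}(e^{\Lambda_{12}}-1)\sim\Lambda^2+\Lambda_{12},\qquad z\to\infty.\tag{D.1}$$

Consider two sites at distance $r>0$. Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. The marks for which the first site lies in $B(0)$ and the second in $B(D)$ have mass
$$H=2\bar\Phi\Big(\frac{\sigma r}2\Big)\cdot\frac1w\int_0^w\!\int_D^{D+w}\frac1r\,\phi\Big(\frac{v'-v}r\Big)\,dv'\,dv.\tag{D.2}$$
The mass for two sites in the same set is given by (D.2) with $D=0$.

The latter mass tends to one as $r\to0$. So, at equal times, $\Lambda_{12}(z)\to\Lambda(z)$ by dominated convergence. For every $z$,
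$$\Pr(X_1\ne X_2)\le F(z)+2\{\Lambda(z)-\Lambda_{12}(z)\}.$$
Hence $X$ is continuous in probability, and it is dimension-free.

Now fix $r>0$ and put $\tau=r^2$. For a moving type, define the exponent $\beta=b\tau+c$ at equal times, and $\beta=a/\tau+b\tau+c$ at its lag $k\ge1$. In the second case, $v'-v$ in (D.2) lies between $\sqrt{2az_+}$ and $\sqrt{2az_+}+2$. Using $2\bar\Phi(x)\le e^{-x^2/2}$ and $\log\bar\Phi(x)\sim-x^2/2$, we obtain
$$H\le r^{-1}e^{-\beta z}\quad(z>0),\qquad z^{-1}\log H\to-\beta\quad(z\to\infty).$$
If $\beta=0$, then $H$ is a positive constant. Persistent types have exponent at least one when $r>0$. When $r=0$ and $k\ge1$, only persistent types with lag $k$ contribute, and they do so with mass $e^{-\vartheta z_+}$.

The upper bound on $H$ is uniform over the types, and any single type gives a lower bound for $\Lambda_{12}$. By (D.1), the limit in (2) therefore exists. For $r>0$ and $k\ge1$, it is given by
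$$\begin{aligned}
\lambda(r,k)&=1\wedge\inf\{a/r^2+br^2+c:\ \text{moving types with lag }k\},\\
\lambda(r,0)&=1\wedge\inf\{br^2+c:\ \text{all moving types}\},\\
\lambda(0,k)&=1\wedge\inf\{\vartheta:\ \text{persistent types with lag }k\}.
\end{aligned}$$
By dominated convergence, $\chi$ exists too. It is positive exactly when some type in the relevant infimum has exponent zero.

**Choice of the types.**

For (a), use the moving types $(k,0,0,0)$ for $k\in K_{\mathrm S}$, and the persistent types $(k,0)$ for $k\in K_{\mathrm T}$.

For (b), write each $\psi_k$ in the form (5), with $K$ replaced by a countable dense subset, and use the corresponding moving types $(k,a,b,0)$. Add the persistent types $(k,\psi_k(0))$. Add also the moving type $(0,0,0,0)$, which makes the process AD in space.

For (c), write $\psi_0(\tau)$ as the infimum of countably many lines $b\tau+c$ with $b,c\ge0$, and use the moving types $(0,0,b,c)$. ∎
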